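# AN APPROXIMATE ZERO IN THE CONVEX HULL THEOREM FOR OPTIMIZATION PROBLEMS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study linear problems of maximum type in a space ordered by a cone with interior points. Under the Slater condition we remove the assumption of finite dimension from the zero in the convex hull theorem of Brosowski and da Silva. A feasible point is minimal if and only if, for every precompact set of directions and every $n$, some convex combination of $2n$ active extreme functionals is bounded on this set by $1024\,r_n$. Here $r_n$ measures how far $n+1$ active functionals can be from having a Radon partition. In the worst case over problems in $C(T)$, the estimate is best possible up to absolute factors in the error and in the number of functionals. We give applications to weakly efficient points, Chebyshev approximation, positive quadrature and $n$-term approximation.*

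## 1. INTRODUCTION

In a regular linear minimax problem with $N$ variables, $N+1$ active inequalities suffice to prove that a point is minimal. With infinitely many variables no finite number suffices in general, and one has to ask how much $k$ active inequalities can achieve. We study this question in the setting of Brosowski and da Silva [3].

Let $X,Y$ be real locally convex spaces, let $K\ne X$ be a closed convex cone in $X$, and fix $w\in\operatorname{int}K$. The set
$$B^*:=\{x^*\in X^*\mid x^*\ge0\text{ on }K,\ x^*(w)=1\}$$
is convex and weak\* compact. We write $E^*$ for its set of extreme points. A parameter $\sigma=(A,\gamma,b)$ consists of a continuous linear map $A:Y\to X$ and elements $\gamma\in K\setminus\{0\}$, $b\in X$. It defines the problem

**MP($\sigma$).** Minimize $z$ on the set $Z_\sigma:=\{(v,z)\in Y\times\mathbb R\mid b+z\gamma-Av\in K\}$.

The *Slater condition* means that $b+z\gamma-Av\in\operatorname{int}K$ for some $(v,z)$. For $u_0=(v_0,z_0)\in Z_\sigma$ put
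$$\Sigma:=\{x^*\in B^*\mid x^*(b+z_0\gamma-Av_0)=0\},\qquad \mathfrak G:=\Sigma\cap E^*=\operatorname{ext}\Sigma .$$
The elements of $\mathfrak G$ are the *active functionals*. We denote by $\operatorname{con}_kD$ the set of convex combinations of at most $k$ elements of a set $D$.

Under the Slater condition, it is proved in [3, Theorems 2.2 and 2.4] that each of the following is equivalent to the minimality of $u_0$:

- for every $v\in Y$, some $e^*\in\mathfrak G$ satisfies $e^*(Av)\le0$;
- some $x^*\in\Sigma$ annihilates $A(Y)$.

If $\dim A(Y)<\infty$, one can take $x^*\in\operatorname{con}\mathfrak G$ [3, Theorem 2.5]. We replace the dimension by the following quantities.

**Definition 1.1.** *Let $D$ be a non-empty bounded subset of a real seminormed space. For $n\ge1$ and $x_0,\dots,x_n\in D$ put*
$$\delta(x_0,\dots,x_n):=\min\Big\{\Big\|\sum c_ix_i\Big\|\ \Big|\ \sum c_i=0,\ \sum|c_i|=2\Big\}.$$
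*The supremum of these numbers is the $n$-th Radon width $r_n(D)$.*

Thus $\delta$ is the least distance between the convex hulls of two complementary non-empty subfamilies. The sequence $r_n$ is non-increasing, and $r_{N+1}=0$ in dimension $N$. By duality it is essentially the inverse function of the scale-sensitive dimension studied in [1, 9].

For a non-empty bounded set $V\subset Y$ we use on $X^*$ the seminorm
$$\|x^*\|_V:=\sup_{v\in V}|x^*(Av)|,$$
and we denote the corresponding Radon widths by $r_n(\cdot,V)$.

In § 2 we prove a Carathéodory theorem in terms of Radon widths. In § 3 we deduce the main result, Theorem 3.1. At a minimal point, if $A(V)$ is precompact and $1\le n\le k$, there is a $y^*\in\operatorname{con}_k\mathfrak G$ with
$$\|y^*\|_V\le256\Big(\frac{k}{k-n+1}\Big)^2r_n(\mathfrak G,V).\tag{1}$$
For $k/n$ large, the factor can be brought arbitrarily close to $1$. Under the Slater condition these inequalities characterize minimal points, and they contain the three criteria of [3]. Theorem 3.2 gives a matching lower bound for every operator into $C(T)$, $T$ compact metric, in the worst case over $b$ and over rank-one changes of the operator. We do not know whether the growth of the factor in (1) as $k/n\to1$ is necessary.

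The earlier general estimates known to us are of three kinds.

- Approximation by subspaces bounds the error by a Kolmogorov width; compare Novak [10].
- Random sampling gives Maurey's lemma [13] and refinements such as that of Makovoz [8]. For the optimality of bounds that depend only on the ambient space, see Ivanov and Kadets [6]. For a given set of radius $R$, the sampling estimates of Mendelson and Vershynin [9] reach an error of order $r_n$ with about $n(R/r_n)^2$ terms, up to logarithms. In (1), $2n$ terms suffice.
- Repeated halving bounds the error by a series of vector balancing constants; see Reis and Rothvoss [14].

By the remark at the end of § 2, our estimate implies every estimate that is valid for all subsets of $D$, up to absolute factors in the error and in the number of terms. It can be better than the width estimate by a power of $n$ (Example 5.2).

Several ingredients of the proof come from earlier work. The use of a random linear objective to produce many tight constraints is due to Eldan and Singh [4]; see also Rothvoss [17]. Lemma 2.3 is a volume form of the Sauer–Shelah lemma, of the kind found in Pajor [11] and in Rudelson and Vershynin [18]. Its proof subtracts a segment from a convex body, as in [15]. The counting in Lemma 2.2 is a version of the double sampling argument for $\varepsilon$-nets [5]. Halving alone would give the series $r_n+r_{2n}+r_{4n}+\cdots$, which may diverge. The new step is to remove this series by first concentrating a fixed part of the mass on $8n$ points.

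In § 4 we extend the criterion for weak efficiency in [3, Theorem 3.7] in the same way. In § 5 we obtain bounds by entropy numbers for three approximation problems.

## 2. CONVEX COMBINATIONS WITH FEW TERMS

Fix $D$ as in Definition 1.1, an integer $n\ge1$, and a finite family $(x_s)_{s\in S}$ in $D$. Put $r:=r_n(D)$, and $\|c\|:=\|\sum c_sx_s\|$ for $c\in\mathbb R^S$. Let $\Delta$ be the set of probability vectors on $S$, and let $\Delta_k$ consist of those with at most $k$ non-zero entries. For $\eta>0$ put
$$\Phi_\eta:=\{\alpha\mathbf 1+f\mid\alpha\in\mathbb R,\ f\in\mathbb R^S,\ |\langle f,c\rangle|\le\|c\|/\eta\text{ for all }c\}.$$
This set is the sum of a line and a compact convex set. By Definition 1.1, for any $s_0,\dots,s_n\in S$ there are numbers $c_i$ with
$$\sum c_i=0,\qquad\sum|c_i|=2,\qquad\Big|\sum c_i\varphi(s_i)\Big|\le\frac r\eta\quad\text{for all }\varphi\in\Phi_\eta.\tag{2}$$

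We shall use the standard estimate
$$\sum_{i=0}^j\binom mi\le\Big(\frac{\mathrm em}j\Big)^j\qquad(1\le j\le m).\tag{3}$$
We also need the Sauer–Shelah lemma [19]: if a family $\mathcal F$ of subsets of an $m$-element set has more than $\sum_{i\le n}\binom mi$ members, then there is a set $I$ of $n+1$ elements such that every subset of $I$ has the form $P\cap I$ with $P\in\mathcal F$.

**Lemma 2.1.** *For $\mu\in\Delta$, $g\in[0,1]^S$ and $\eta>0$ there exist $\nu\in\Delta$ and $\varphi\in\Phi_\eta$ such that*

(i) $\|\nu-\mu\|\le\eta\langle g,\nu\rangle$;

(ii) $\varphi\ge g$, *with equality on the support of* $\nu$;

(iii) $\langle\varphi,\mu\rangle\le\langle g,\nu\rangle$.

*Proof.* Let $\nu$ maximize $\langle g,\nu\rangle-\|\nu-\mu\|/\eta$ on $\Delta$. The maximum is at least $\langle g,\mu\rangle\ge0$, which gives (i).

By the sum rule for subdifferentials, there is a subgradient $f$ of $\|\cdot\|/\eta$ at $\nu-\mu$ such that $\nu$ maximizes $\langle g-f,\cdot\rangle$ on $\Delta$. Put $\alpha:=\max_s(g_s-f_s)$ and $\varphi:=\alpha\mathbf 1+f$. Then $\varphi\in\Phi_\eta$ and (ii) holds. Finally,
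$$\langle\varphi,\mu\rangle=\langle\varphi,\nu\rangle-\langle f,\nu-\mu\rangle=\langle g,\nu\rangle-\|\nu-\mu\|/\eta.\qquad∎$$

**Lemma 2.2.** *Let $0<h<1$, $\eta>r/(1-h)$ and $\mu\in\Delta$. There exist $\nu\in\Delta$ and $U\subset S$ with*
$$\#U\le8n,\qquad\nu(U)\ge h/2,\qquad\|\nu-\mu\|\le\eta\,\nu(U).$$

*Proof.* Suppose not, and put $m:=8n$. For each $U$ with $\#U\le m$ apply Lemma 2.1 to $g=\mathbf 1_U$. By (i), the resulting $\nu$ must satisfy $\nu(U)<h/2$. Hence there is a $\varphi_U\in\Phi_\eta$ with
$$\varphi_U\ge\mathbf 1_U,\qquad\langle\varphi_U,\mu\rangle<h/2.$$
Since $\varphi_U\ge0$, Markov's inequality gives $\mu\{\varphi_U\le h\}\ge1/2$.

Draw $s_1,\dots,s_m$ independently according to $\mu$. Let $\mathcal F$ be the family of those $P\subset\{1,\dots,m\}$ for which some $\varphi\in\Phi_\eta$ satisfies
$$\varphi(s_i)\ge1\quad(i\in P),\qquad\varphi(s_i)\le h\quad(i\notin P).$$
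Fix $P$, condition on $(s_i)_{i\in P}$, and use $\varphi_U$ with $U=\{s_i\mid i\in P\}$. This shows that $P\in\mathcal F$ with probability at least $2^{-(m-\#P)}$. Summing over $P$, the expectation of $\#\mathcal F$ is at least
$$(3/2)^{8n}>(8\mathrm e)^n\ge\sum_{i\le n}\binom mi .$$

For some sample the Sauer–Shelah lemma therefore supplies a set $I$ of $n+1$ indices. Choose $(c_i)_{i\in I}$ by (2), and then $P\in\mathcal F$ with $P\cap I=\{i\in I\mid c_i>0\}$. The positive $c_i$ sum to $1$ and the negative ones to $-1$. Thus the function $\varphi$ belonging to $P$ satisfies
$$\sum_{i\in I}c_i\varphi(s_i)\ge1-h>r/\eta,$$
contrary to (2). ∎

**Lemma 2.3.** *Let $Q\subset[0,1]^d$ be compact and convex, $0\le l\le d$ and $t>0$. Suppose that no projection of $Q$ onto $l+1$ coordinates contains a translate of $[0,t]^{l+1}$. Then*
$$\operatorname{vol}_dQ\le\binom dl t^{d-l}.$$

*Proof.* For $l=d$ there is nothing to prove. For $l=0$, the set $Q$ lies in a box with sides at most $t$.

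Let $0<l<d$ and use induction on $d$. Let $a$ be the last unit vector, put $Q':=Q\cap(Q-ta)$, and let $Q''$ be the projection of $Q$ onto the first $d-1$ coordinates. Passing from $Q$ to $Q'$ shortens each chord parallel to $a$ by at most $t$. Hence
$$\operatorname{vol}_dQ\le\operatorname{vol}_dQ'+t\operatorname{vol}_{d-1}Q''.$$

The set $Q''$ satisfies the hypothesis for $(d-1,l)$. Each slice of $Q'$ with last coordinate $y$ satisfies it for $(d-1,l-1)$. Indeed, if a projection of the slice onto $l$ coordinates contained a cube $C$ of side $t$, then by convexity a projection of $Q$ would contain $C\times[y,y+t]$. Integrating over $y\in[0,1]$ we obtain
$$\operatorname{vol}_dQ\le\binom{d-1}{l-1}t^{d-l}+\binom{d-1}{l}t^{d-l}=\binom dlt^{d-l}.\qquad∎$$

**Lemma 2.4.** *Let $j\ge1$, $k=n+j-1$ and $m=k+j$. For each $\mu\in\Delta_m$ there is a $\nu\in\Delta_k$ with*
$$\|\nu-\mu\|\le(\mathrm em/j)^2\,r.$$

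*Proof.* We may replace $S$ by the support of $\mu$ and assume $k<\#S\le m$. Put $t:=(j/(\mathrm em))^2$ and let $\eta>r/t$. Since $\Delta_k$ is compact, it suffices to find $\nu\in\Delta_k$ with $\|\nu-\mu\|\le\eta$ for each such $\eta$.

Suppose that there is none. By Lemma 2.1 (i) and (ii), every $g\in[0,1]^S$ then agrees with an element of $\Phi_\eta$ on at least $k+1$ points. So $[0,1]^S$ is covered by the cylinders over the compact convex sets
$$Q_J:=[0,1]^J\cap\{\varphi|_J\mid\varphi\in\Phi_\eta\},\qquad\#J=k+1.$$

On a projection of $Q_J$ onto $n+1$ coordinates, the linear form given by (2) varies by at most $2r/\eta<2t$. On a cube of side $t$ it varies by exactly $2t$. Lemma 2.3 therefore yields
$$\operatorname{vol}Q_J\le\binom{k+1}nt^j\le\binom mjt^j .$$
There are at most $\binom m{k+1}=\binom m{j-1}$ sets $J$. Using (3) we arrive at the contradiction
$$1\le\binom m{j-1}\binom mjt^j<\Big(\frac{\mathrm em}j\Big)^{2j}t^j=1.\qquad∎$$

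**Theorem 2.5.** *Let $D$ be a non-empty bounded subset of a real seminormed space, $x\in\operatorname{con}D$ and $1\le n\le k$.*

(i) *There is a $y\in\operatorname{con}_kD$ with*
$$\|x-y\|\le255\Big(\frac k{k-n+1}\Big)^2r_n(D).$$

(ii) *If $0<\theta\le1$ and $k\ge500\,n\,\theta^{-1}\ln(2/\theta)$, there is a $y\in\operatorname{con}_kD$ with*
$$\|x-y\|\le(1+\tfrac34\theta)\,r_n(D).$$

*Proof.* Choose the finite family $(x_s)$ so that its convex hull contains $x$. It suffices to estimate the finite, non-increasing numbers
$$\tau_i:=\max_{\mu\in\Delta}\ \min_{\nu\in\Delta_i}\|\mu-\nu\|\qquad(i\ge1).$$
Lemma 2.4 gives
$$\tau_{n+j-1}\le\tau_{n+2j-1}+\mathrm e^2\Big(2+\frac{n-1}j\Big)^2r\qquad(j\ge1).\tag{4}$$

Next, let $h,\eta,\mu,\nu,U$ be as in Lemma 2.2, and put $q:=\nu(U)\ge h/2$. Write $\nu=q\nu'+(1-q)\mu'$ with $\nu'\in\Delta_{8n}$ and $\mu'\in\Delta$. Replacing $\mu'$ by a nearest point of $\Delta_i$, we get a point of $\Delta_{i+8n}$ whose distance from $\mu$ is at most
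$$q\eta+(1-q)\tau_i=\eta+(1-q)(\tau_i-\eta).$$
Letting $\eta$ decrease to $r/(1-h)$, we find
$$\Big(\tau_{i+8n}-\frac r{1-h}\Big)_+\le\Big(1-\frac h2\Big)\Big(\tau_i-\frac r{1-h}\Big)_+ .\tag{5}$$

Apply (4) with $j=8n$, and (5) with $h=1/2$ and $i=9n-1$. Since $\mathrm e^2(17/8)^2<33.5$, the number $\xi:=(\tau_{9n-1}-2r)_+$ satisfies $\xi\le\frac34\xi+33.5\,r$. Consequently
$$\tau_{9n-1}\le136\,r.\tag{6}$$

(i) Put $j:=k-n+1$ and $a:=k/j=1+(n-1)/j$. Let $L\ge0$ be the least integer with $2^Lj\ge8n$. As $n/j\le a$, we have $L\le4+\log_2a\le4+2(a-1)$. Apply (4) to $j,2j,\dots,2^{L-1}j$, and then use (6):
$$\begin{aligned}\tau_k&\le136r+\mathrm e^2r\sum_{l=0}^{L-1}\big(2+2^{-l}(a-1)\big)^2\\&\le136r+\mathrm e^2r\Big(4L+8(a-1)+\tfrac43(a-1)^2\Big)\\&\le136r+16\,\mathrm e^2a^2r\ \le\ 255\,a^2r.\end{aligned}$$

(ii) Take $h:=\theta/3$, so that $r\le r/(1-h)\le(1+\theta/2)r$, and put $L:=\lceil6\theta^{-1}\ln(540/\theta)\rceil$. By (6) and $L$ applications of (5),
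$$\tau_{9n+8nL}\le(1+\theta/2)r+135\,\mathrm e^{-L\theta/6}r\le(1+\tfrac34\theta)r.$$
Since $\ln(540/\theta)\le9.1\ln(2/\theta)$, we have
$$9+8L\le17+48\,\theta^{-1}\ln(540/\theta)\le500\,\theta^{-1}\ln(2/\theta).\qquad∎$$

**Remark.** Let $\bar x$ be the mean of $x_0,\dots,x_n$ and let $k\le n$. Every $y\in\operatorname{con}_k\{x_0,\dots,x_n\}$ satisfies
$$\|y-\bar x\|\ge\Big(1-\frac k{n+1}\Big)\,\delta(x_0,\dots,x_n),\tag{7}$$
because the coefficients of $y-\bar x$ sum to zero and at least $n+1-k$ of them equal $-1/(n+1)$. Hence a bound for the $k$-term error which holds for all subsets of $D$ is at least $\frac12r_{2k-1}(D)$.

## 3. OPTIMIZATION PROBLEMS OF MAXIMUM TYPE

The seminorm $p(x):=\max_{x^*\in B^*}|x^*(x)|$ is continuous on $X$, since it is at most $1$ on the neighbourhood $(K-w)\cap(w-K)$ of zero.

**Theorem 3.1.** *Let $\sigma$ satisfy the Slater condition and let $u_0\in Z_\sigma$. Then $u_0$ solves MP($\sigma$) if and only if $\mathfrak G\ne\emptyset$ and the following holds. For every non-empty bounded $V\subset Y$ with $A(V)$ precompact, and all $1\le n\le k$, there are $e_1^*,\dots,e_k^*\in\mathfrak G$ and weights $\rho_i\ge0$, $\sum\rho_i=1$, such that*
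$$\sup_{v\in V}\Big|\sum_{i=1}^k\rho_ie_i^*(Av)\Big|\le\lambda\,r_n(\mathfrak G,V),\qquad\lambda=256\Big(\frac k{k-n+1}\Big)^2.\tag{8}$$
*At a solution one has in addition:*

(a) *If $0<\theta\le1$ and $k\ge500\,n\,\theta^{-1}\ln(2/\theta)$, one can take $\lambda=1+\theta$.*

(b) *If $V$ is only bounded, both estimates hold with the $e_i^*$ in the weak\* closure of $\mathfrak G$.*

*Proof.* ($\Leftarrow$). Suppose that $(v,z)\in Z_\sigma$ and $z<z_0$. Moving slightly towards a Slater point, we may assume $b+z\gamma-Av\in\operatorname{int}K$. Then
$$e^*(A(v_0-v))>(z_0-z)\,e^*(\gamma)\ge0\qquad\text{for all }e^*\in\mathfrak G.$$
For $V=\{v_0-v\}$ we have $r_2(\mathfrak G,V)=0$, since three real numbers are affinely dependent. Thus (8) fails for $n=k=2$.

($\Rightarrow$). The affine space $b+z_0\gamma-A(Y)$ does not meet $\operatorname{int}K$, for otherwise $z_0$ could be lowered. Separation gives an $x^*\in B^*$ which is non-positive on this space. It follows that $x^*\circ A=0$ and $x^*\in\Sigma$. In particular, $\mathfrak G\neq\emptyset$.

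Put $r:=r_n(\mathfrak G,V)$. Let $\lambda$ be the factor in (8) or in (a), and let $\lambda'<\lambda$ be the corresponding factor in Theorem 2.5.

Let $V_0\subset V$ be finite and non-empty. The map $y^*\mapsto(y^*(Av))_{v\in V_0}$ sends $\Sigma$ onto a compact convex subset of $\mathbb R^{V_0}$ which contains $0$. This subset is the convex hull of its extreme points, and these are images of elements of $\mathfrak G$. So some element of $\operatorname{con}\mathfrak G$ vanishes on $A(V_0)$. Theorem 2.5, applied to the seminorm $\|\cdot\|_{V_0}$, now gives
$$y^*\in\operatorname{con}_k\mathfrak G\quad\text{with}\quad\|y^*\|_{V_0}\le\lambda'r_n(\mathfrak G,V_0)\le\lambda'r.\tag{9}$$
It remains to pass from $V_0$ to $V$.

*Case 1: $r=0$.* Any $n+1$ of the functions $e^*\circ A|_V$, $e^*\in\mathfrak G$, are linearly dependent, so these functions span a space of finite dimension. Choose $V_0$ such that only the zero element of this space vanishes on $V_0$. Then (9) gives $\|y^*\|_V=0$.

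*Case 2: $r>0$ and $A(V)$ is precompact.* Choose $V_0$ such that every point of $A(V)$ has $p$-distance at most $(\lambda-\lambda')r$ from $A(V_0)$. As $y^*\in B^*$, (9) gives $\|y^*\|_V\le\lambda r$.

*Case 3: $V$ is only bounded.* Consider the tuples $(\rho_i,e_i^*)_{i\le k}$ with convex weights $\rho_i$, with $e_i^*$ in the closure of $\mathfrak G$, and with $\|\sum\rho_ie_i^*\|_{V_0}\le\lambda r$. By (9) they form a non-empty compact set, which decreases as $V_0$ increases. A point common to all these sets proves (b). ∎

**Remarks.** 1. The Slater condition is needed only for ($\Leftarrow$).

2\. The choice $V=\{v\}$, $n=k=2$ gives the Kolmogorov criterion [3, Theorem 2.2]. Finite sets $V$ with $n=k=\#V+1$, together with the compactness of $\Sigma$, give the multiplier of [3, Theorem 2.4]. If $\dim A(Y)=N$, take a finite $V$ such that $A(V)$ spans $A(Y)$, and $n=k=N+1$. The right side of (8) vanishes, and we obtain [3, Theorem 2.5] with Carathéodory's number of terms.

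3\. Let $y^*$ be the combination in (8). If $v\in v_0+V$ and $(v,z)$ satisfies just the $k$ inequalities $e_i^*(Av-z\gamma-b)\le0$, then
$$y^*(\gamma)(z-z_0)\ge-\lambda\,r_n(\mathfrak G,V).$$

To see that the Radon widths are the right quantities, let $T$ be a compact metric space, $X=C(T)$ with its natural order, and $\gamma=w=\mathbf 1$. Then $E^*$ consists of the point evaluations, and every set $\mathfrak G$ is closed. Fix $A$ and a non-empty bounded set $V$, and put $R_n:=r_n(E^*,V)$.

For $\ell\in Y^*$ let $A_\ell v:=Av-\ell(v)\mathbf 1$. This amounts to subtracting $\ell$ from the objective function. It does not change $R_n$, because the coefficients in Definition 1.1 sum to zero. Define
$$\kappa_k:=\sup\ \inf_{y^*\in\operatorname{con}_k\mathfrak G}\ \sup_{v\in V}|y^*(A_\ell v)|,$$
where the first supremum extends over all $\ell\in Y^*$, all $b\in C(T)$ and all solutions $u_0$ of MP($A_\ell,\mathbf 1,b$).

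**Theorem 3.2.** *For every such $A$ and $V$ and every $k\ge1$,*
$$\tfrac12R_{2k-1}\le\kappa_k\le1024\,R_{\lceil k/2\rceil}.$$
*Moreover, $\lim\kappa_k=\lim R_n$.*

*Proof.* The upper estimate is Theorem 3.1 (b) with $n=\lceil k/2\rceil$.

Let $n\ge k$ and $0<\beta<R_n$. Choose $t_0,\dots,t_n\in T$ whose evaluations have $\delta>\beta$. These points are necessarily distinct. Put
$$\ell(v):=\frac1{n+1}\sum_{i=0}^n(Av)(t_i),\qquad b(t):=\operatorname{dist}(t,\{t_0,\dots,t_n\}).$$
The point $(0,0)$ is feasible. Averaging the constraints at the $t_i$ shows that $z\ge0$ at every feasible point, so $(0,0)$ is a solution. Its active functionals are exactly the evaluations at the $t_i$. By (7), and since $\beta$ was arbitrary,
$$\kappa_k\ge\Big(1-\frac k{n+1}\Big)R_n .$$
This is trivially true also if $R_n=0$. The choice $n=2k-1$ gives the lower estimate, and $n\to\infty$ gives $\kappa_k\ge\lim R_n$. On the other hand, Theorem 3.1 (a), (b) shows that $\limsup\kappa_k\le(1+\theta)R_n$ for all $n$ and all $\theta\in(0,1]$. ∎

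Radon widths can be estimated by more familiar quantities. For a bounded set $M$ in a seminormed space, let $d_n(M)$ be the Kolmogorov width, that is, the infimum of $\sup_{x\in M}\operatorname{dist}(x,L)$ over subspaces $L$ with $\dim L\le n$. Let $\varepsilon_n(M)$ be the entropy number, that is, the infimum of the radii for which $2^n$ closed balls cover $M$. In $X$ we use the seminorm $p$.

**Lemma 3.3.** *If $V$ is bounded and absolutely convex, then*
$$r_{n+1}(E^*,V)\le2\,d_n(A(V)),\qquad r_n(E^*,V)\le4\,\varepsilon_n(A(V)).$$

*Proof.* Given $n+2$ functionals $e_i^*$ and a subspace $L$ with $\dim L\le n$, choose $c$ with $\sum c_i=0$ and $\sum|c_i|=2$ such that $\sum c_ie_i^*$ vanishes on $L$. Then $|\sum c_ie_i^*(Av)|\le2\operatorname{dist}(Av,L)$, which proves the first inequality.

For the second, fix $e_0^*,\dots,e_n^*$ and put $\delta:=\delta(e_0^*,\dots,e_n^*)$. Give the $n$-dimensional space $\mathbb R^{n+1}/\mathbb R\mathbf 1$ the norm $\max g_i-\min g_i$. Its dual is $\{c\mid\sum c_i=0\}$ with the norm $\frac12\sum|c_i|$. The image of $V$ under $v\mapsto(e_i^*(Av))_i$ is convex, and its support function is at least $\frac\delta2\sum|c_i|$. Its closure therefore contains the ball of radius $\delta$.

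A $p$-ball of radius $\varepsilon$ is mapped into a ball of radius $2\varepsilon$. If $2^n$ such $p$-balls cover $A(V)$, comparison of volumes gives $\delta^n\le2^n(2\varepsilon)^n$. ∎

**Corollary 3.4.** *Let $u_0$ solve MP($\sigma$), and let $V$ be bounded and absolutely convex. If $A(V)$ is precompact or $E^*$ is weak\* closed, then for each $n\geq1$ there is a $y^*\in\operatorname{con}_{2n}\mathfrak G$ with*
$$\|y^*\|_V\le4096\,\varepsilon_n(A(V)).$$

## 4. LINEAR VECTOR OPTIMIZATION

Let $K_0\ne Y$ be a closed convex cone in $Y$, let $w_0\in\operatorname{int}K_0$, and let $E_0^*$ be the set of extreme points of the corresponding base of the dual cone. Put $Z:=\{v\in Y\mid b-Av\in K\}$. A point $v_0\in Z$ is *weakly efficient* if $Z$ does not meet $v_0-\operatorname{int}K_0$. We collect the objectives and the active constraints in the set
$$H:=E_0^*\cup\{e^*\circ A\mid e^*\in E^*,\ e^*(Av_0)=e^*(b)\}.$$
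Here $r_n(H,V)$ refers to the seminorm $\sup_{v\in V}|y^*(v)|$ on $Y^*$.

**Theorem 4.1.** *Assume $b-Av_1\in\operatorname{int}K$ for some $v_1\in Y$. A point $v_0\in Z$ is weakly efficient if and only if, for every non-empty precompact $V\subset Y$ and all $1\le n\le k$, some $y^*\in\operatorname{con}_kH$ satisfies*
$$\sup_{v\in V}|y^*(v)|\le256\Big(\frac k{k-n+1}\Big)^2r_n(H,V).$$

*Proof.* Order $Y\times X$ by $K_0\times K$, with interior point $(w_0,w)$. Consider the parameter
$$A'v:=(v,Av),\qquad\gamma':=(w_0,0),\qquad b':=(v_0,b).$$
The pair $(v_1,z)$ is a Slater point for large $z$. A vector $v$ belongs to a feasible pair with $z<0$ exactly when $v\in Z$ and $v_0-v\in\operatorname{int}K_0$. Hence $(v_0,0)$ is a solution if and only if $v_0$ is weakly efficient.

The extreme points of the dual base are the pairs $(e_0^*,0)$ and $(0,e^*)$ with $e_0^*\in E_0^*$ and $e^*\in E^*$. Composing the active ones with $A'$ gives $H$. Now apply Theorem 3.1, whose sufficiency part uses only one-point sets $V$. ∎

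If $\dim Y=N$, we obtain $0\in\operatorname{con}_{N+1}H$. The objectives carry positive total weight in this combination, since all active constraint functionals are positive at $v_0-v_1$. This gives [3, Theorem 3.7].

## 5. SOME EXAMPLES

**Example 5.1.** *Chebyshev approximation from an arbitrary subspace.*

Let $\Omega$ be a compact Hausdorff space, $Y$ any subspace of $C(\Omega)$, and $v_0$ a best approximation to $f\in C(\Omega)$ from $Y$, with error $E$. As in [3], take
$$X=C(\{-1,1\}\times\Omega),\qquad(Av)(\pm1,s)=\pm v(s),\qquad b(\pm1,s)=\pm f(s),\qquad\gamma=w=\mathbf 1.$$
Let $V\subset Y$ be bounded and absolutely convex. By Corollary 3.4 there are points $s_1,\dots,s_{2n}$ with $|f(s_i)-v_0(s_i)|=E$ such that
$$\max_i|f(s_i)-v(s_i)|\ge E-4096\,\varepsilon_n(V)\qquad\text{for all }v\in v_0+V.$$

**Example 5.2.** *Quadrature with positive weights.*

Let $\mu$ be a Radon probability measure on $\Omega$, and let $W\subset C(\Omega)$ be bounded and absolutely convex. Take $X=Y=C(\Omega)$, $Av=v-(\int v\,d\mu)\mathbf 1$, $\gamma=w=\mathbf 1$ and $b=0$. Then $(0,0)$ is a solution and all evaluations are active. The Radon widths for $A$ are the same as those for the identity. Theorem 3.1 (b) and Lemma 3.3 give:

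*For each $n$ there are nodes $s_1,\dots,s_{2n}$ and weights $\rho_i\ge0$, $\sum\rho_i=1$, with*
$$\sup_{v\in W}\Big|\int v\,d\mu-\sum_{i=1}^{2n}\rho_iv(s_i)\Big|\le4096\,\varepsilon_n(W).\tag{10}$$

No regularity of the sequence $\varepsilon_n(W)$ is required. For instance, let $W$ consist of the differences of two convex functions on $[0,1]^d$, each having supremum norm and Lipschitz constant at most $1$. Bronshtein's theorem [2] gives $\varepsilon_n(W)\le C_d\,n^{-2/d}$, so (10) has this order uniformly in $\mu$. For $d=1$ the order is $n^{-2}$. The Kolmogorov widths, which appear in the estimate of [10], are in this case only of order $n^{-3/2}$, as for the Sobolev class $W_1^2$; see [12, Chapter VII].

**Example 5.3.** *$n$-term approximation in a normed space.*

*If $D$ is a bounded subset of any real normed space and $x\in\operatorname{con}D$, then some $y\in\operatorname{con}_{2n}D$ satisfies*
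$$\|x-y\|\le2^{14}\,\varepsilon_n(\operatorname{con}D).\tag{11}$$

By Theorem 2.5 it suffices to show $r_n(D)\le16\,\varepsilon_n(\operatorname{con}D)$. Let $\delta:=\delta(x_0,\dots,x_n)>0$, and cover $\operatorname{con}D$ by $2^n$ balls of radius $\varepsilon$. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^{n+1}$. If $\mu,\nu\in\Delta$ and the points $\sum\mu_ix_i$, $\sum\nu_ix_i$ lie in the same ball, then $\sum|\mu_i-\nu_i|\le4\varepsilon/\delta$. So $\Delta$ is covered by $2^n$ translates of $(2\varepsilon/\delta)(\Delta-\Delta)$. Since
$$\operatorname{vol}_n(\Delta-\Delta)=\binom{2n}n\operatorname{vol}_n\Delta\le4^n\operatorname{vol}_n\Delta$$
by [16], we get $\delta\le16\varepsilon$.

In Hilbert space, Li and Siegel [7] bound the error of the orthogonal greedy algorithm by the entropy numbers of the absolutely convex hull, with unrestricted coefficients. Inequality (11) holds in every normed space and with convex weights, but our proof does not supply an efficient algorithm.
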